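# The Number of Multi-Conflicts Needed for Optimal Scheduling in Typical Wireless Mesh Networks

Claude

*Autonomous unpublished manuscript*

Abstract—**Optimal SINR schedules can be computed by starting from a conflict graph and adding a constraint whenever aggregate interference breaks a link. Experiments have suggested that few of these multi-conflict constraints are needed. This paper shows that this fails in large typical networks, however the constraints are chosen. The model is a grid of bounded-size trees with $L$ links, path-loss exponent $\alpha>2$, and independent shadowing of the direct gains. Suppose that the link weights are equal and each tree has a node that transmits to two leaves. Then, with probability arbitrarily close to one, certifying an optimal assignment takes $\exp(\Theta(L^{\min\{1,2/(\alpha-2)\}}))$ constraints on sets of links. This is $2^{\Theta(L)}$ exactly when $\alpha\le4$, which includes two-ray propagation. Matching bounds are also given for approximate certificates. When $\alpha<4$, the assumption on leaves can be dropped: any fixed weights of bounded ratio need $\exp(\Omega(L^{2-\alpha/2}))$ constraints. If the links also have a positive minimum margin, then certifying a proportionally fair schedule needs $\exp(L^{2-\alpha/2-o(1)})$ constraints, from any initial set of assignments.**

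## I. Introduction

Wang and Bohacek [1] compute optimal schedules for mesh networks by repeatedly finding a maximum weight set of links that can be active together. Each search is an integer program on the conflict graph. A graph records only pairwise interference, so the solution may contain a link that is broken by the combined interference of several others. Such a *multi-conflict* is excluded by a new constraint, and the program is solved again. Only a few multi-conflicts appeared in the experiments of [1].

This paper asks how that number grows with the network. Related cover inequalities are used for link activation by Capone et al. [2] and for network design by D'Andreagiovanni et al. [3]. Exponentially many such inequalities exist, but this says nothing about how many are needed near the optimum. Halldórsson and Tonoyan [4] prove worst-case limits on representing interference by graphs. Hypergraph models and interference truncated at a finite radius are studied as approximations in [5]–[7]. We know of no earlier lower bound on the number of multi-conflicts that a typical network requires. The closest result in spirit is that of Frieze and Pegden [8], who show that natural branch-and-bound methods are slow on random Euclidean traveling salesman instances.

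Two facts drive the bounds.

- If every receiver could tolerate an extra $\delta$ of interference, then the optimum would typically rise by order $\delta L$. This remains true down to $\delta$ of order $1/L$.
- A large assignment that exceeds the tolerances by at most $\delta$ contains only large multi-conflicts. Each of these excludes an exponentially small fraction of the assignment's random variants, while the variants that beat the true optimum must all be excluded.

The first fact is the harder one. Standard concentration bounds control the optimum only to within $\sqrt L$, and we must detect a change of constant size. The starting point is to condition on all tolerances but one, as in the smoothed analysis of Beier and Vöcking [9]. One of our two tail estimates follows the size-bias argument of Ghosh and Goldstein [10].

Section II gives the model, and Section III states the results. Section IV relates them to the experiments in [1], and Section V concludes. The proofs are collected in the Appendix.

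## II. System Model and Problem Formulation

The network consists of $n=m^2$ node-disjoint trees, one per gateway, indexed by $\Lambda=\{1,\dots,m\}^2$. Each tree has between 1 and $B$ directed links, so $n\le L\le Bn$. The distance between two trees is the maximum-norm distance between their indices. The distance $d(x,y)$ between two links is the distance between their trees.

An *assignment* is a set $S$ of links, no two of which share a node. Let $H_{y,x}$ be the power that the transmitter of $y$ delivers to the receiver of $x$. It depends on $y$ only through its transmitter. With SINR threshold $T(x)$ and noise $\mathcal N$, the interference at $x$ and the *tolerance* of $x$ are

$$I_x(S)=\sum_{y\in S\setminus\{x\}}H_{y,x},\qquad \theta_x=\frac{H_{x,x}}{T(x)}-\mathcal N .$$

For $\mathbf t\in\mathbb R^L$, an assignment is $\mathbf t$-*feasible* if $I_x(S)\le t_x$ for all $x\in S$. Thus, the assignments that meet the SINR requirements are the $\boldsymbol\theta$-feasible ones. A scalar added to a vector is added to every coordinate.

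*Condition 1 (path loss):* The cross gains are fixed. There are constants $\alpha>2$ and $0<a\le b$ such that, for links $x,y$ with no common node,

$$a\,(1+d(x,y))^{-\alpha}\le H_{y,x}\le b\,(1+d(x,y))^{-\alpha}.$$

For example, the two-ray model satisfies this with $\alpha=4$ when the nodes have a minimum separation and each tree lies within a bounded distance of its grid point.

At most $8d$ trees lie at distance $d\ge1$ from a given tree. Hence, for an integer $r\ge1$, the interference from beyond distance $r$ is at most

$$\sum_{d>r}8dBb\,d^{-\alpha}\le b_0r^{2-\alpha},\qquad b_0:=\frac{8Bb}{\alpha-2}. \tag{1}$$

In particular, the interference never exceeds $J:=9Bb+b_0$. A link with tolerance at least $J$ is called *safe*.

*Condition 2 (shadowing):* The tolerances are independent and at least $\tau$, where $0\le\tau<a2^{-\alpha}$. Each has a density that is at most $\kappa$ everywhere and at least $1/\kappa$ on $[\tau,J+1]$.

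This holds when the direct gains are independent lognormal variables with parameters in a fixed compact range, conditioned on $\theta_x\ge\tau$.

A *multi-conflict* is a pair $(x,C)$, where $C$ is an assignment with at least three links, $x\in C$, and $I_x(C)>\theta_x$. Let $v_y\in\{0,1\}$ indicate that $y$ is active. The constraint used in [1] is the *link form*

$$\sum_{y\in C}v_y\le|C|-1. \tag{2}$$

We also consider the stronger *transmitter form*. It forbids $x$ from being active while all transmitters of $C\setminus\{x\}$ are transmitting, whatever their receivers. Given a list $\mathcal C$ of multi-conflicts, an assignment is *admissible* if it satisfies their constraints and contains no $\boldsymbol\theta$-infeasible pair of links. Pairwise conflicts are therefore not counted.

Two optimization problems are considered. The *pricing problem* has weights $w_x\in[1,\omega]$, fixed independently of $\boldsymbol\theta$, and value

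$$V(\mathbf t)=\max\Big\{\sum_{x\in S}w_x: S\text{ is }\mathbf t\text{-feasible}\Big\}.$$

In the *proportional fairness problem*, each tree carries between 1 and $B$ flows along fixed paths within the tree. The nominal rates $R_x\in[1,\omega]$ are fixed, and we assume $\tau>0$. A schedule is a probability distribution on assignments. The value $U(\mathbf t)$ is the maximum of $\sum_\phi\log f_\phi$ over schedules of $\mathbf t$-feasible assignments, subject to

$$\sum_{\phi\text{ crossing }x}f_\phi\le R_x\Pr(x\in S)\quad\text{for each link }x.$$

So that $U$ is finite everywhere, coordinates of $\mathbf t$ below $\tau/2$ are read as $\tau/2$.

Let $V_{\mathcal C}$ and $U_{\mathcal C}$ be the optima when all admissible assignments are allowed. These are the upper bounds on $V(\boldsymbol\theta)$ and $U(\boldsymbol\theta)$ that $\mathcal C$ certifies. In particular, the search in [1, Sec. III-F] cannot finish until $V_{\mathcal C}=V(\boldsymbol\theta)$.

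Conditions 1 and 2 are assumed throughout. Constants may depend on $B,a,b,\alpha,\tau,\kappa,\omega$ and on the parameters $\varepsilon,\eta$ below. They do not depend on $L$ or on the particular network.

## III. The Number of Multi-Conflicts

### A. Sensitivity of the Optimum

All of the lower bounds rest on the following result.

*Theorem 3:* Let $F=V$ or $F=U$. For every $\varepsilon>0$ there are $c_1,M,\gamma>0$ such that, for large $n$ and each $\delta\in[M/n,\gamma]$,

$$\Pr\big(F(\boldsymbol\theta+\delta)-F(\boldsymbol\theta)\ge c_1\delta n\big)\ge1-\varepsilon .$$

Section VI-A contains the proof.

### B. Equal Weights

A *fork* is a pair of links with the same transmitter whose receivers belong to no other link. Let $N_k$ be the smallest size of a list in link form with $V_{\mathcal C}\le V(\boldsymbol\theta)+k$. The list may be chosen with full knowledge of $\boldsymbol\theta$.

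*Theorem 4:* Suppose that $w_x=1$ for all $x$ and that every tree contains a fork. For every $\varepsilon>0$ there are $c,c'>0$ such that the following holds for large $L$ and each integer $0\le k\le cL$. Put

$$K=\min\Big\{L,\ \Big(\frac{L}{k+1}\Big)^{2/(\alpha-2)}\Big\}.$$

Then, with probability at least $1-\varepsilon$,

$$Le^{cK}\le N_k\le Le^{c'K},$$

and every list, in either form, with $V_{\mathcal C}\le V(\boldsymbol\theta)+k$ contains a multi-conflict with at least $cK$ links.

This is proved in Section VI-B. Taking $k=0$ shows that $\log N_0$ is of order $L$ for $\alpha\le4$ and of order $L^{2/(\alpha-2)}$ for $\alpha>4$.

Equal weights do arise in Algorithm 1 of [1]. Suppose that every link carries a flow and that the algorithm starts from round robin, that is, from the $L$ single-link assignments. Each of them then receives positive time. By complementary slackness, the multipliers $\mu_x$ of the link constraints and $\lambda$ of the time constraint satisfy $R_x\mu_x=\lambda>0$ for all $x$. The numbers $R_x\mu_x$ are the weights of the first pricing problem, which gives the following.

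*Corollary 5:* Let $2<\alpha\le4$, let every tree contain a fork, and let every link carry a flow. Start Algorithm 1 of [1] from round robin, with the max-min or the proportionally fair metric. With probability at least $1-\varepsilon$, it must generate $2^{\Omega(L)}$ multi-conflicts before it adds its first assignment.

### C. Arbitrary Weights

The lower bound on $N_k$ uses ties between links with a common transmitter. For $\alpha<4$, a superpolynomial bound holds without ties or forks, and it also applies to the transmitter form.

*Theorem 6:* Let $2<\alpha<4$, and fix any weights in $[1,\omega]$. For every $\varepsilon>0$ there is $c>0$ such that, for large $L$, the following holds with probability at least $1-\varepsilon$. Every list, in either form, with $V_{\mathcal C}\le V(\boldsymbol\theta)+cL^{2-\alpha/2}$ satisfies

$$|\mathcal C|\ge\exp\big(cL^{2-\alpha/2}\big).$$

### D. The Complete Algorithm

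In general, the weights produced by the algorithm depend on $\boldsymbol\theta$, so Theorem 6 does not apply to them. The next result treats the scheduling problem directly. For the proportionally fair metric, Algorithm 1 of [1] stops only when the value of the pricing problem exceeds $\lambda$ by at most $L\log(1+\rho)$, where $\rho\ge0$ is its accuracy parameter.

*Theorem 7:* Let $2<\alpha<4$, $\tau>0$, and $0<\eta<2-\alpha/2$. With probability tending to one, every list, in either form, with $U_{\mathcal C}\le U(\boldsymbol\theta)+L^{2-\alpha/2-\eta}$ satisfies

$$|\mathcal C|\ge\exp\big(L^{2-\alpha/2-\eta}\big).$$

On the same event, Algorithm 1 of [1] with the proportionally fair metric and $\rho\le L^{1-\alpha/2-\eta}$ generates at least this many multi-conflicts before it stops. This holds for every feasible initial set and every choice of multipliers, assignments, and multi-conflicts.

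Theorems 6 and 7 are proved in Section VI-C.

## IV. Relation to the Numerical Experiments

The bounds are asymptotic, and the constants in the exponents are small. They do not dispute the counts measured in [1]. They show that, in the settings above, such counts cannot be extrapolated to large networks. Theorem 7 does not cover the fixed values of $\rho$ used in those experiments. Corollary 5 holds for every $\rho$, because the pricing step is solved exactly.

*Remark 8:* The growth can be avoided by giving up exactness and reserving a margin for distant interferers, an idea used in [6]. Choose $R$ with $\delta:=b_0R^{2-\alpha}\le\tau/2$. Require the interference at each active link $x$ from within distance $R$ to be at most $\theta_x-\delta$. This takes at most $L2^{B(2R+1)^2}$ constraints of the type (2). By (1), every assignment allowed is $\boldsymbol\theta$-feasible, and every $(\boldsymbol\theta-\delta)$-feasible assignment is allowed. By Lemmas 9 and 10 below, the expected loss in $V$ or $U$ is $O(LR^{2-\alpha})$. Thus, $O(L)$ constraints suffice for any fixed expected loss per link.

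## V. Conclusions

In the model of Section II, with equal weights and a fork in each tree, the logarithm of the number of link-form multi-conflicts needed has been determined up to a constant factor. Exact certificates are fully exponential if and only if $\alpha\le4$. For $\alpha<4$, superpolynomial lower bounds also hold for fixed weights of bounded ratio, for constraints on transmitters, and for the whole proportionally fair computation at high accuracy.

Whether these last three bounds extend to $\alpha\ge4$ is open, as is the tightness of the exponent $2-\alpha/2$. The max-min metric has been treated only from the round robin start.

## VI. Appendix

Fix $\gamma\in(0,1]$ with $\tau+2\gamma<a2^{-\alpha}$. Call a link *fragile* if its tolerance is at most $\tau+2\gamma$. By Condition 1, a fragile link cannot be active together with any other link within distance 1. Note that $\kappa\ge1$, and that $V$ and $U$ are nondecreasing.

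### A. Proof of Theorem 3

*Lemma 9:* There is a constant $A$ such that changing the tolerances of one tree changes $V$ and $U$ by at most $A$. The same holds after any set of trees is deleted from the network.

*Proof:* For $V$, remove the affected links from an optimal assignment. This loses at most $\omega$ per link.

For $U$, choose an integer $r_0\ge1$ with $b_0r_0^{2-\alpha}\le\tau/2$. Let $i$ be the tree, and take a schedule that is optimal before the change. Split the time of each assignment into equal parts numbered $0,\dots,B$. If tree $i$ has a $j$th link, then in part $j$ remove all other links within distance $r_0$ of $i$. In the remaining parts, which include part 0, remove the links of tree $i$.

By (1), the result is feasible for any tolerances of tree $i$ that are at least $\tau/2$. Links within distance $r_0$ keep at least a fraction $1/(B+1)$ of their time, and the others keep all of it. The loss is at most $B(2r_0+1)^2\log(B+1)$. ■

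*Lemma 10:* Let $F$ be a nondecreasing measurable function that changes by at most $A$ when one coordinate changes, and fix a vector $\boldsymbol\xi\ge0$. Let $\mathbf X$ be a random vector. Suppose that each $X_x$ with $\xi_x>0$ has conditional density at most $\kappa'$ given the other coordinates. Then $Y=F(\mathbf X)-F(\mathbf X-\boldsymbol\xi)$ satisfies, for $s\ge0$,

$$\mathbb EY\le\kappa'A\|\boldsymbol\xi\|_1,\qquad \mathbb Ee^{sY}\le\exp\big(\kappa'\|\boldsymbol\xi\|_1(e^{sA}-1)\big).$$

*Proof:* Lower the coordinates one at a time, and write $Y=\sum_xY_x$ accordingly. Fix all coordinates except $X_x$. Then $Y_x=h(X_x)-h(X_x-\xi_x)$, where $h$ is nondecreasing and varies by at most $A$. So $Y_x\ge0$, and its integral over $X_x\in\mathbb R$ is at most $A\xi_x$.

As a function of $X_x$, $Y$ is a difference of two nondecreasing functions that each vary by at most $A$. It therefore varies by at most $A$. Writing $\mathbb E_x$ for the conditional expectation,

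$$\mathbb E_x[Y_xe^{sY}]\le\kappa'A\xi_x\sup_{X_x}e^{sY}\le\kappa'A\xi_xe^{sA}\,\mathbb E_xe^{sY}.$$

Take expectations and sum over $x$. This gives $\frac{d}{ds}\log\mathbb Ee^{sY}\le\kappa'A\|\boldsymbol\xi\|_1e^{sA}$. Setting $s=0$ gives the first claim, and integrating gives the second. ■

Now let $F$ be $V$ or $U$, let $0<\delta\le\gamma$, and put $D=F(\boldsymbol\theta+\delta)-F(\boldsymbol\theta)$. Order the trees. Let $h_i(\mathbf u)$ be the value of $F$ when tree $i$ has tolerance vector $\mathbf u$, earlier trees have tolerances $\boldsymbol\theta+\delta$, and later trees have tolerances $\boldsymbol\theta$. Define

$$\Pi_i=h_i(J\mathbf 1)-h_i\big((\tau+2\gamma)\mathbf 1\big)\ge0 .$$

This quantity does not depend on the tolerance vector $\boldsymbol\theta_i$ of tree $i$.

*Lemma 11:* Let $c_0=(\gamma/\kappa)^B$. For $k\ge0$ and $\pi>0$,

$$\Pr\Big(D\le k,\ \sum_i\Pi_i\ge\pi\Big)\le\frac{k+2A}{c_0\delta\pi}.$$

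*Proof:* We have $D=\sum_iD_i$, where $D_i=h_i(\boldsymbol\theta_i+\delta)-h_i(\boldsymbol\theta_i)\ge0$. Fix the tolerances outside tree $i$. Consider the points $\boldsymbol\theta_i=t\mathbf 1+\mathbf u$, where $t\in[\tau,J]$, $u_1=0$, and the other coordinates of $\mathbf u$ lie in $[0,\gamma]$. This parametrization has Jacobian 1, and the density of $\boldsymbol\theta_i$ at these points is at least $\kappa^{-B}$. For each $\mathbf u$, monotonicity gives

$$\int_\tau^JD_i\,dt=\int_J^{J+\delta}h_i(t\mathbf 1+\mathbf u)\,dt-\int_\tau^{\tau+\delta}h_i(t\mathbf 1+\mathbf u)\,dt\ge\delta\Pi_i .$$

Hence, the conditional expectation of $D_i$ is at least $c_0\delta\Pi_i$.

As in Lemma 10, changing $\boldsymbol\theta_i$ changes $D$ by at most $A$. Let $e_i$ be the indicator that $D\le k+A$ after $\boldsymbol\theta_i$ is replaced by $J\mathbf 1$. Then $e_i$ does not depend on $\boldsymbol\theta_i$, and $1_{\{D\le k\}}\le e_i\le1_{\{D\le k+2A\}}$. Therefore,

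$$k+2A\ge\mathbb E\big[D1_{\{D\le k+2A\}}\big]\ge\sum_i\mathbb E[D_ie_i]\ge c_0\delta\sum_i\mathbb E[\Pi_ie_i]\ge c_0\delta\,\mathbb E\Big[1_{\{D\le k\}}\sum_i\Pi_i\Big].$$

The claim follows. ■

It remains to show that $\sum_i\Pi_i$ is of order $n$. We use trees that are surrounded by safe links.

Fix an integer $r\ge1$. The *box* of a grid point consists of the grid points within distance $r$ of it. A *center* is a point whose coordinates are multiples of $2r+1$ and whose box lies in $\Lambda$. The boxes of different centers are disjoint. A center $i$ is *sheltered* if all links of the other trees in its box are safe under $\boldsymbol\theta$.

For a center $i$, let $i'=i+(1,0)$. Put $\xi^i_y=2Bb\,d^{-\alpha}$ if link $y$ is at distance $d>r$ from $i$, and $\xi^i_y=0$ otherwise. Outside the box, $\xi^i_y$ bounds the total interference at $y$ from trees $i$ and $i'$. By (1),

$$\|\boldsymbol\xi^i\|_1\le2Bb_0r^{2-\alpha}. \tag{3}$$

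Finally, let $F_j$ denote the optimum of tree $j$ alone when all its links are safe.

*Proof of Theorem 3:* If $F=U$, take $r$ large enough that all $\xi^i_y\le\tau/2$. Let $i$ be sheltered. Let $F^-$ be the value function with trees $i$ and $i'$ deleted, and let $\mathbf t$ be the tolerances of the remaining trees in the definition of $h_i$.

Take a solution that attains $F^-(\mathbf t-\boldsymbol\xi^i)$, and run it together with solutions that attain $F_i$ and $F_{i'}$. For $U$, sample the three schedules independently. If tree $i$ has tolerances $J\mathbf 1$, the combination is feasible: the links in the box are safe, and the others have slack $\boldsymbol\xi^i$. Thus,

$$h_i(J\mathbf 1)\ge F^-(\mathbf t-\boldsymbol\xi^i)+F_i+F_{i'}.$$

If instead all links of tree $i$ are fragile, then trees $i$ and $i'$ are never active together. For $V$, one of them then falls short of its own optimum by at least 1. For $U$, one of them is silent at least half the time. On its own it could double all its flow rates, so it falls short by at least $\log2$. In both cases,

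$$h_i\big((\tau+2\gamma)\mathbf 1\big)\le F^-(\mathbf t)+F_i+F_{i'}-\log2 .$$

It follows that $\Pi_i\ge\log2-Y_i$, where $Y_i=F^-(\mathbf t)-F^-(\mathbf t-\boldsymbol\xi^i)$.

Being sheltered depends only on the tolerances in the box. So Lemma 10 and (3) give $\mathbb E[Y_i\mid i\text{ sheltered}]\le2\kappa ABb_0r^{2-\alpha}$. Fix $r$ so large that $\Pr(Y_i>1/3\mid i\text{ sheltered})\le\varepsilon/12$.

The centers are sheltered independently, each with probability at least $\kappa^{-B(2r+1)^2}$. The expected number $z$ of sheltered centers is therefore at least $pn$, for some $p>0$ and large $n$. By Chebyshev's inequality, for large $n$ at least $z/2$ centers are sheltered, except with probability $\varepsilon/3$. By Markov's inequality, at most $z/4$ sheltered centers have $Y_i>1/3$, except with probability $\varepsilon/3$. Since $\log2>2/3$, we get $\sum_i\Pi_i\ge pn/12$ with probability at least $1-2\varepsilon/3$.

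For $\delta\ge M/n$, Lemma 11 now gives

$$\Pr(D\le c_1\delta n)\le\frac{2\varepsilon}3+\frac{12\,(c_1+2A/M)}{c_0p}.$$

This is at most $\varepsilon$ when $c_1$ is small and $M$ is large. ■

### B. Proof of Theorem 4

A *square of side $R$* is an $R\times R$ block of $\Lambda$.

*Lemma 12:* Let $S$ be $(\boldsymbol\theta+\delta)$-feasible, and suppose that $x\in C\subseteq S$ and $I_x(C)>\theta_x$. Then any square of side $R$ that contains $x$ contains fewer than $\delta R^\alpha/a$ links of $S\setminus C$.

*Proof:* We have $I_x(S)-I_x(C)<\delta$, and each such link contributes at least $aR^{-\alpha}$ to this difference. ■

This lemma also applies to the transmitter form, by the following observation. If an assignment violates the transmitter form of $(x,C)$, then its links with the same transmitters as $C$ form a set $C'\ni x$ with $|C'|=|C|$ and $I_x(C')=I_x(C)>\theta_x$.

Fix one fork in each tree. Call its two links *free* if both are safe under $\boldsymbol\theta$.

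*Lemma 13:* Under the hypotheses of Theorem 4, there are $c_2,R_0>0$ with the following property. Let $0\le\delta\le\gamma$, and let $Q$ be a square of side $R\ge R_0$. With probability at least $1-2e^{-c_2R^2}$, every maximum $(\boldsymbol\theta+\delta)$-feasible assignment contains at least $c_2R^2$ free links in $Q$.

*Proof:* Put $\kappa'=\kappa^2/\gamma$, and choose $r$ with $4\kappa'Bb_0r^{2-\alpha}\le1/4$. Call a center $i$ *marked* if it is sheltered, its fork is free, and all its other links have $\theta_x\le\tau+\gamma$. These other links are fragile even under $\boldsymbol\theta+\delta$.

Let $\Gamma$ be the set of marked centers whose boxes lie in $Q$. Centers are marked independently, each with probability at least $(\gamma/\kappa)^{B(2r+1)^2}$. Hence $\mathbb E|\Gamma|\ge pR^2$ for some $p>0$ and all $R\ge R_0$. By the Chernoff bound, $|\Gamma|\ge pR^2/2$ except with probability $e^{-pR^2/8}$.

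Condition on $\Gamma$. Let $V^-$ be the value function with trees $i$ and $i'$ deleted for all $i\in\Gamma$. Let $\boldsymbol\xi$ equal $\sum_{i\in\Gamma}\boldsymbol\xi^i$ outside the boxes of $\Gamma$, and zero inside them. Put

$$Y=V^-(\boldsymbol\theta+\delta)-V^-(\boldsymbol\theta+\delta-\boldsymbol\xi).$$

Take an assignment that attains $V^-(\boldsymbol\theta+\delta-\boldsymbol\xi)$. For each $i\in\Gamma$, add one free link of tree $i$ and $V_{i'}$ node-disjoint links of tree $i'$. Every active link in these boxes is safe, and the links outside have slack $\boldsymbol\xi$. So

$$V(\boldsymbol\theta+\delta)\ge V^-(\boldsymbol\theta+\delta)-Y+\sum_{i\in\Gamma}V_{i'}+|\Gamma|. \tag{4}$$

Conversely, let $S$ be a maximum $(\boldsymbol\theta+\delta)$-feasible assignment, and let it use the fork of $g$ trees in $\Gamma$. If $S$ uses any other link of a tree $i\in\Gamma$, then that link is fragile. In that case $S$ has only $1\le V_{i'}$ link in trees $i$ and $i'$ together. Hence,

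$$V(\boldsymbol\theta+\delta)=|S|\le V^-(\boldsymbol\theta+\delta)+\sum_{i\in\Gamma}V_{i'}+g. \tag{5}$$

By (4) and (5), $g\ge|\Gamma|-Y$.

To bound $Y$, let $y$ lie outside the boxes of $\Gamma$, and condition also on all other tolerances. The law of $\theta_y$ is then either unchanged or restricted to the complement of the interval that marking requires of $y$. That interval is $[J,\infty)$ or $[\tau,\tau+\gamma]$, and in both cases the complement has probability at least $\gamma/\kappa$. So the conditional density of $\theta_y$ is at most $\kappa'$.

Lemma 10 with $A=s=1$, together with (3), gives $\mathbb E[e^Y\mid\Gamma]\le e^{|\Gamma|/4}$. Thus $\Pr(Y\ge|\Gamma|/2\mid\Gamma)\le e^{-|\Gamma|/4}$. The lemma follows with $c_2=p/8$. ■

*Proof of Theorem 4:* We allow three failure events of probability $\varepsilon$ each, which suffices since $\varepsilon$ is arbitrary.

*Upper bound.* Let $R$ be the least positive integer for which $\delta:=b_0R^{2-\alpha}$ satisfies $\kappa\delta L\le\varepsilon(k+1)$. List all multi-conflicts $(x,C)$ with $C$ within distance $R$ of $x$. Their number is at most $L2^{\min\{L,B(2R+1)^2\}}\le Le^{c'K}$.

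In an admissible assignment, the interference at an active link $x$ from within distance $R$ is at most $\theta_x$. By (1), the assignment is $(\boldsymbol\theta+\delta)$-feasible. Lemma 10 with $A=1$ then gives $\mathbb E[V_{\mathcal C}-V(\boldsymbol\theta)]\le\varepsilon(k+1)$. This difference is a nonnegative integer, so it exceeds $k$ with probability at most $\varepsilon$.

*Lower bound.* With the constants of Theorem 3 and Lemma 13, set

$$\delta=\max\Big\{M,\frac3{c_1}\Big\}\frac{k+1}n,\qquad R=\min\Big\{m,\ \Big\lfloor\Big(\frac{ac_2}{2\delta}\Big)^{1/(\alpha-2)}\Big\rfloor\Big\}.$$

If $c$ is small and $L$ is large, then $\delta\le\gamma$, and $R$ and $K$ exceed any given constant. We also have

$$\frac{\delta R^\alpha}{a}\le\frac{c_2R^2}2,\qquad R^2=\Theta(K),\qquad\frac L{k+1}\le K^{\max\{1,(\alpha-2)/2\}}, \tag{6}$$

where the implied constants do not depend on $c$.

Cover $\Lambda$ by at most $4n/R^2$ squares of side $R$. Call a square *bad* if the conclusion of Lemma 13 fails for it. The expected number of links in bad squares is at most $8Bne^{-c_2R^2}$, which is at most $\varepsilon(k+1)$ by (6). Thus, with probability at least $1-2\varepsilon$, at most $k+1$ links lie in bad squares and

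$$V(\boldsymbol\theta+\delta)\ge V(\boldsymbol\theta)+3(k+1).$$

Fix such a $\boldsymbol\theta$ and a maximum $(\boldsymbol\theta+\delta)$-feasible assignment $S$.

Form $S'$ by replacing each free link of $S$, independently with probability $1/2$, by the other link of its fork. The result is an assignment with the same transmitters as $S$. Its free links are safe, and its other links see the same interference as before. So $S'$ is $(\boldsymbol\theta+\delta)$-feasible. Form $S''$ by deleting the links in bad squares. Then $|S''|\ge V(\boldsymbol\theta)+2(k+1)$.

Suppose that $x\in C\subseteq S''$ and $I_x(C)>\theta_x$. The link $x$ lies in a square in which $S'$ has at least $c_2R^2$ free links. By Lemma 12 applied to $S'$, and by (6), $C$ contains more than $c_2R^2/2$ of them. In particular, $S''$ contains no infeasible pair. It also satisfies both forms of every multi-conflict with at most $c_2R^2/2$ links. This proves the last assertion of the theorem.

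Now let $\mathcal C$ be in link form. Any listed set that can be contained in $S''$ prescribes more than $c_2R^2/2$ of the independent choices. It is therefore contained in $S''$ with probability at most $2^{-c_2R^2/2}$. Deleting one link from each listed set contained in $S''$ leaves an admissible assignment. Taking expectations,

$$V_{\mathcal C}\ge V(\boldsymbol\theta)+2(k+1)-|\mathcal C|\,2^{-c_2R^2/2}.$$

Hence $N_k\ge(k+1)2^{c_2R^2/2}$. By (6), this is at least $Le^{cK}$ when $c$ is small. ■

### C. Proof of Theorems 6 and 7

Here, random deletions take the place of the exchanges within forks.

*Lemma 14:* Let $\sigma\ge4$ and $\delta=\frac a2\sigma n^{-\alpha/2}$. Let $S$ be $(\boldsymbol\theta+\delta)$-feasible with $|S|\ge\sigma$, and delete each of its links independently with probability $q$. For any list $\mathcal C$, in either form, the result is admissible with probability at least $1-|\mathcal C|e^{-q\sigma/2}$.

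*Proof:* Apply Lemma 12 to the square $\Lambda$. It shows that every $\boldsymbol\theta$-infeasible subset of $S$ has more than $\sigma/2$ links. So $S$ contains no infeasible pair. If a listed constraint is violated by $S$, then it is violated by exactly those subsets of $S$ that contain one particular infeasible subset. That subset survives with probability at most $(1-q)^{\sigma/2}$. A union bound completes the proof. ■

*Proof of Theorem 6:* With probability tending to one, at least $n/(2\kappa)$ trees contain a safe link. One safe link from each of them forms a feasible assignment. On this event, for any $\delta\ge0$, an assignment $S$ that attains $V(\boldsymbol\theta+\delta)$ has at least $\sigma:=n/(2\kappa\omega)$ links.

Take $\delta=\frac a2\sigma n^{-\alpha/2}$. Since $2<\alpha<4$, we have $\delta\to0$ and $\delta n\to\infty$. By Theorem 3, applied with $\varepsilon/2$, we may assume that $S$ has weight at least $V(\boldsymbol\theta)+g$, where $g=c_1\delta n=\Theta(L^{2-\alpha/2})$.

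Delete links with probability $q=g/(4\omega L)$. The expected weight deleted is at most $g/4$, so with probability at least $1/2$ less than $g/2$ is deleted. If $|\mathcal C|<\frac12e^{q\sigma/2}$, then by Lemma 14 one such outcome is admissible, and $V_{\mathcal C}>V(\boldsymbol\theta)+g/2$. The theorem follows because $q\sigma=\Theta(L^{2-\alpha/2})$. ■

To apply Lemma 14 to a schedule, we need every assignment in it to be large.

*Lemma 15:* Let $\zeta>0$ and $0\le\delta\le\gamma$. With probability $1-O(1/n)$, uniformly in $\delta$, every assignment used by a schedule that attains $U(\boldsymbol\theta+\delta)$ has at least $n^{1-\zeta}$ links.

*Proof:* Put $\mathbf t=\boldsymbol\theta+\delta$, and let $\mathbf f$ be the optimal flow rates. We first bound these rates from below.

Fix a tree $i$, and let $U^-$ be the value function without it. With $r_0$ as in Lemma 9, put $\xi_y=b(1+d)^{-\alpha}$ for links $y$ at distance $d>r_0$ from $i$, and $\xi_y=0$ otherwise. By (1), $\|\boldsymbol\xi\|_1\le\tau/2$.

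Take a schedule that attains $U^-(\mathbf t-\boldsymbol\xi)$, and split each assignment into equal parts $0,\dots,B$. If tree $i$ has a $j$th link, then in part $j$ remove all links within distance $r_0$ of $i$ and add that link. The result is $\mathbf t$-feasible. It supports the rate $1/(B(B+1))$ for each flow of tree $i$, and it costs the other flows only a constant amount of utility. Hence $U(\mathbf t)\ge U^-(\mathbf t-\boldsymbol\xi)-O(1)$.

Under $\mathbf f$, the flows outside tree $i$ contribute at most $U^-(\mathbf t)$, and no rate exceeds $\omega$. So each flow of tree $i$ satisfies

$$\log f_\phi\ge-Y_i-O(1),\qquad Y_i=U^-(\mathbf t)-U^-(\mathbf t-\boldsymbol\xi).$$

Lemma 10 with $s=4/\zeta$ gives $\Pr(Y_i>\frac\zeta2\log n)=O(n^{-2})$. Thus, with probability $1-O(1/n)$, the smallest rate satisfies $f_{\min}=\Omega(n^{-\zeta/2})$.

Now let an optimal schedule use $S$. Remove a small amount $u$ of time from $S$, and lower by $\omega u$ each of the at most $B|S|$ flows that cross a link of $S$. Then divide all times and rates by $1-u$. The result is feasible. The derivative of its utility at $u=0$ is at least $n-B\omega|S|/f_{\min}$, and by optimality this cannot be positive. So $|S|\ge nf_{\min}/(B\omega)\ge n^{1-\zeta}$ for large $n$. ■

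*Proof of Theorem 7:* Let $\zeta=\eta/3$, $\sigma=n^{1-\zeta}$, and $\delta=\frac a2\sigma n^{-\alpha/2}$. Then $\delta\to0$ and $\delta n\to\infty$. Fix $\varepsilon>0$. By Theorem 3 and Lemma 15, the following holds with probability at least $1-\varepsilon-o(1)$. There is a schedule with utility at least $U(\boldsymbol\theta)+c_1\delta n$ whose assignments are $(\boldsymbol\theta+\delta)$-feasible and have at least $\sigma$ links each.

Put $q=c_1\delta/(8B)$, and suppose that $|\mathcal C|\le qe^{q\sigma/2}$. Sample an assignment from this schedule and delete each link with probability $q$. If the result is not admissible, replace it by the empty assignment. By Lemma 14, every link keeps at least a fraction $1-2q$ of its time.

There are at most $Bn$ flows, so for large $n$ scaling them by $1-2q$ loses at most $4qBn=c_1\delta n/2$. Hence,

$$U_{\mathcal C}\ge U(\boldsymbol\theta)+c_1\delta n/2 .$$

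We have $\delta n=\Theta(L^{2-\alpha/2-\eta/3})$ and $q\sigma=\Theta(L^{2-\alpha/2-2\eta/3})$. So, for large $L$, $c_1\delta n/2>L^{2-\alpha/2-\eta}$ and $qe^{q\sigma/2}\ge\exp(L^{2-\alpha/2-\eta})$. Since $\varepsilon$ was arbitrary, the first assertion follows.

For the second assertion, suppose that the algorithm stops with rates $\mathbf f$, multipliers $\boldsymbol\mu$ and $\lambda$, and list $\mathcal C$. Let $\Phi$ be the set of flows. The optimality conditions of the restricted problem say that the $\mu_x$ along the path of $\phi$ sum to $1/f_\phi$, and that $\lambda=|\Phi|$. The last integer program was solved over all admissible assignments. By the stopping rule, each of them satisfies $\sum_{x\in S}R_x\mu_x\le\lambda+L\rho$.

Thus, any rates $\mathbf f'$ supported by a schedule of admissible assignments satisfy $\sum_\phi f'_\phi/f_\phi\le|\Phi|+L\rho$. The rates $\mathbf f$ come from $\boldsymbol\theta$-feasible assignments, so concavity gives

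$$\sum_\phi\log f'_\phi\le\sum_\phi\log f_\phi+\sum_\phi\Big(\frac{f'_\phi}{f_\phi}-1\Big)\le U(\boldsymbol\theta)+L\rho .$$

Therefore $U_{\mathcal C}\le U(\boldsymbol\theta)+L^{2-\alpha/2-\eta}$, and the first assertion applies. ■
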